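\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\GG}{\mathsf G}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\sqrt{-1}}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Ridgelines on abelian varieties:\\
Gaussian mixtures on a torus have finitely many modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

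\begin{document}
\maketitle

\begin{abstract}
We show that a finite mixture of wrapped Gaussian densities on a torus has finitely many critical points, in every dimension and for all means, covariances and positive weights. In particular, so does the heat kernel of every closed flat manifold, at every time. A wrapped Gaussian is an infinite Gaussian mixture, so it is not covered by the 2026 finiteness theorems of Wang, Am\'endola--Rodriguez and Okuno. We construct a ridgeline correspondence over a product of abelian varieties and show that a curve of critical points would contradict the positivity of their Riemann forms. For a common covariance we bound the number of critical points explicitly by the dimension and the number of components. For unequal covariances no such bound exists, even for two components on a two-dimensional torus. The same criterion applies to mixtures of heat kernels on compact Lie groups.
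\end{abstract}

\section{Introduction}

Summing a Gaussian density over a lattice gives the \emph{wrapped Gaussian}, a basic model for angular data \cite{MJ}. The same function is the heat kernel of a flat torus. It is also the periodic Gaussian of lattice cryptography, where gradient ascent on it serves as a decoding algorithm \cite{DRS}.

For finite Gaussian mixtures on $\RR^d$, finiteness of the set of modes was settled only recently. Wang \cite{Wang} treated the homoscedastic case using Ax's theorem \cite{Ax71}. Am\'endola and Rodriguez \cite{AR} and Okuno \cite{Okuno} treated arbitrary covariances. These proofs rest on the ridgeline of Ray and Lindsay \cite{RL}, which expresses a critical point rationally in terms of finitely many exponentials.

On a torus each component is an infinite sum, and infinite Gaussian mixtures can have curves of modes (Section~\ref{ss:examples}). Even one component is hard to understand. In high dimension it can have several modes \cite{DRS}. In dimension two, Chen, Long and Zhang \cite{CLZ} recently proved that it has exactly four or six critical points. We know of no earlier finiteness theorem for one component in dimension $d\ge3$, or for mixtures in dimension $d\geq 2$.

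We prove finiteness in all these cases. It follows from a general criterion for functions built from theta functions, Theorem~\ref{thm:criterion}. Write $\phi_\Sigma$ for the density of $N(0,\Sigma)$.

\begin{theorem}[Periodic Gaussian mixtures have isolated critical points]\label{thm:main}
Let $\Lambda_1,\dots,\Lambda_k$ be discrete subgroups of $\RR^d$, and let
\[
f(x)=\sum_{i=1}^k w_i\sum_{\lambda\in\Lambda_i}\phi_{\Sigma_i}(x-\mu_i-\lambda),
\]
with $w_i>0$, $\mu_i\in\RR^d$ and $\Sigma_i$ positive definite. Then every critical point of $f$ is isolated. If all $\Lambda_i$ equal $\Lambda$, then $f$ has finitely many critical points on $\RR^d/\Lambda$. In particular, a finite mixture of wrapped Gaussians on $\TT^d=\RR^d/\ZZ^d$ has finitely many modes.
\end{theorem}

On $\RR^d$, finiteness and the estimates of Am\'endola, Engstr\"om and Haase \cite{AEH} bound the number of modes in terms of $d$ and $k$. On the torus the existence of such a bound depends on the covariances.

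\begin{theorem}[The number of critical points on a torus]\label{thm:count}
Consider mixtures of $k$ wrapped Gaussians on $\TT^d$.
\begin{enumerate}
\item If $\Sigma_1=\dots=\Sigma_k$, the number of critical points, degenerate ones included, is at most
\[
2^{\binom{d+k-1}{2}}\,(6d+1)^{d+k-1}\,\bigl(5k(2d+k)\bigr)^d .
\]
\item For $k=1$ there can be at least $d!$ critical points.
\item For every $d\ge2$ and $k\ge2$, the number of modes is unbounded when the covariances may differ.
\end{enumerate}
\end{theorem}

Thus the largest number of critical points of a heat kernel, over all flat $d$-tori and all times, lies between $d!$ and $2^{d^2/2+O(d\log d)}$. By Bieberbach's theorem, the heat kernel of a closed flat manifold, with one argument fixed, lifts to a homoscedastic mixture on a torus. So it too has finitely many critical points.

The criterion also applies to nonabelian groups, where the heat kernel plays the role of the Gaussian.

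\begin{theorem}[Mixtures on compact Lie groups]\label{thm:lie}
Let $\GG$ be a compact connected Lie group with a bi-invariant metric and heat kernel $K_t$. Let
\[
f(g)=\sum_{i=1}^k w_iK_{t_i}(g_i^{-1}g),\qquad w_i,t_i>0,\quad g_i\in\GG .
\]
As $g$ ranges over the critical points of $f$, the elements $g_i^{-1}g$ lie in finitely many conjugacy classes. In particular, $K_t$ has finitely many critical conjugacy classes. If $\GG=SO(3)$ and the $g_i$ do not lie on one geodesic, then $f$ has finitely many critical points.
\end{theorem}

From \cite{AR} we take the description of critical points as the intersection of an algebraic correspondence with an analytic graph. The finite-fiber hypothesis of \cite{AR} fails here, and we do not compare transcendence degrees. We use instead the lemma on differential forms behind Ax's theorem. Along a curve of critical points, it turns the values of the components at one point into the coefficients of a linear relation among Riemann forms. These values are positive, so no such relation can hold. Ax's method has been extended to abelian varieties \cite{Ax72}, to the Weierstrass functions and their generalizations \cite{BK,Coleman}, and to principal connections \cite{BCFN}. Our argument is in that tradition, but it needs only the lemma, whose proof we include.

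\medskip
Section~\ref{sec:ridge} constructs the correspondence, and Section~\ref{sec:background} collects facts on differentials and periods. Section~\ref{sec:bridge} proves the criterion. Theorems~\ref{thm:main} and~\ref{thm:count} are proved in Section~\ref{sec:periodic}, and Theorem~\ref{thm:lie} in Section~\ref{sec:lie}. The last section treats likelihood estimation, further applications, examples and an open problem.

\section{Theta functions and the ridgeline correspondence}\label{sec:ridge}

\subsection{Periodic Gaussians as theta functions}

We refer to \cite{BL} for abelian varieties. A \emph{period matrix} is a complex symmetric $r\times r$ matrix $\tau$ with $\im\tau$ positive definite. Its theta function is
\[
\theta(y)=\theta(y;\tau)=\sum_{n\in\ZZ^r}\exp\bigl(\pi\ii\,n^\top\tau n+2\pi\ii\,n^\top y\bigr),\qquad y\in\CC^r .
\]
We allow $r=0$, with $\theta=1$. Put $\Gamma=\ZZ^r+\tau\ZZ^r$. The quotient $A=\CC^r/\Gamma$ is a projective variety, and the zeros of $\theta$ define a divisor $\Theta$ on it with $\Theta^r=r!$. Let $A^\circ=A\setminus\Theta$. The quasi-periodicity of $\theta$ gives
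\begin{equation}\label{eq:quasi}
\nabla\log\theta(y+m+\tau n)=\nabla\log\theta(y)-2\pi\ii\,n,\qquad m,n\in\ZZ^r .
\end{equation}
Hence the partial derivatives of $\log\theta$ of order at least two are regular algebraic functions on $A^\circ$. It follows that
\[
\varpi:=\dd y\qquad\text{and}\qquad\sigma:=\dd(\nabla\log\theta)=(\nabla^2\log\theta)\,\varpi
\]
are vectors of closed regular algebraic $1$-forms on $A^\circ$.

\begin{lemma}\label{lem:poisson}
Let $\Lambda\subset\RR^d$ be a discrete subgroup of rank $r$. Then
\[
\sum_{\lambda\in\Lambda}\phi_\Sigma(x-\mu-\lambda)=e^{p(x)}\,\theta(\ell(x);\tau),
\]
where $\tau$ is purely imaginary, $\theta>0$ on $\RR^r$, and $\ell:\RR^d\to\RR^r$ is affine. The function $p$ is a real polynomial of degree at most two, invariant under translation by the span $\RR\Lambda$. It is strictly concave on the fibers of $\ell$ and on $(\RR\Lambda)^\perp$.
\end{lemma}

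\begin{proof}
Write $\Lambda=B\ZZ^r$ and $\|v\|^2=v^\top\Sigma^{-1}v$. Set $Q=B^\top\Sigma^{-1}B$ and $\ell(x)=Q^{-1}B^\top\Sigma^{-1}(x-\mu)$. Then $B\ell(x)$ is the orthogonal projection of $x-\mu$ to $\RR\Lambda$ in this norm, so
\[
\|x-\mu-Bn\|^2=\|x-\mu-B\ell(x)\|^2+(\ell(x)-n)^\top Q(\ell(x)-n).
\]
By Poisson summation, $\sum_n e^{-(y-n)^\top Q(y-n)/2}$ is a positive multiple of $\theta(y;2\pi\ii\,Q^{-1})$. Take $p(x)$ to be $-\frac12\|x-\mu-B\ell(x)\|^2$ plus a constant.
\end{proof}

In particular, the wrapped Gaussian on $\TT^d$ is $\theta(x-\mu;2\pi\ii\,\Sigma)$.

\subsection{The profile space}

Fix period matrices $\tau_1,\dots,\tau_k$ of sizes $r_1,\dots,r_k$, with associated objects $\theta_i,A_i,\varpi_i,\sigma_i$. Fix polynomial maps $\ell_i:\CC^d\to\CC^{r_i}$ and polynomials $p_1,\dots,p_s\in\CC[x_1,\dots,x_d]$. Write $\ell=(\ell_1,\dots,\ell_k)$.

\begin{definition}
The \emph{profile space} is the smooth algebraic variety
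\[
X=\CC^d\times(\CC^*)^s\times\prod_{i=1}^k\bigl(A_i^\circ\times\CC^{r_i}\times\CC^*\bigr),
\]
with points $\bigl(x,z,(a_i,\zeta_i,b_i)_i\bigr)$. The \emph{profile map} $\Phi$ sends $x$ to the point with first coordinate $x$ and
\[
z_j=e^{p_j(x)},\qquad a_i=[\ell_i(x)],\qquad \zeta_i=(\nabla\log\theta_i)(\ell_i(x)),\qquad b_i=\theta_i(\ell_i(x)).
\]
It is defined and holomorphic wherever all $\theta_i(\ell_i(x))$ are nonzero.
\end{definition}

Consider the following regular algebraic $1$-forms on $X$:
\begin{equation}\label{eq:forms}
\begin{aligned}
\nu_j&=\frac{\dd z_j}{z_j}-\dd p_j(x), &\qquad \alpha_i&=\varpi_i-\dd\ell_i(x),\\
\gamma_i&=\dd\zeta_i-\sigma_i, & \epsilon_i&=\frac{\dd b_i}{b_i}-\zeta_i^\top\varpi_i-\ell_i(x)^\top\gamma_i .
\end{aligned}
\end{equation}
Here $\alpha_i$ and $\gamma_i$ are vectors of $r_i$ forms. For such vectors we write $\alpha_i\wedge\gamma_i=\sum_j\alpha_{ij}\wedge\gamma_{ij}$.

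\begin{lemma}[Structure equations]\label{lem:structure}
\leavevmode
\begin{enumerate}
\item The forms \eqref{eq:forms} and $\dd x_1,\dots,\dd x_d$ are a basis of every cotangent space of $X$. The vector dual to $\epsilon_i$ is $b_i\,\partial/\partial b_i$.
\item The forms \eqref{eq:forms} pull back to zero under $\Phi$.
\item The forms $\nu_j,\alpha_i,\gamma_i$ are closed, and $\dd\epsilon_i=\alpha_i\wedge\gamma_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The forms $\dd x,\nu,\alpha,\gamma,\epsilon$ arise from the basis $\dd x,\ \dd z/z,\ \varpi,\ \dd\zeta,\ \dd b/b$ by a unitriangular substitution, and $\dd b_i$ occurs only in $\epsilon_i$. This proves (1). Part (2) is the chain rule. In (3), closedness is clear. Since $\nabla^2\log\theta_i$ is symmetric, $\sigma_i\wedge\varpi_i=0$. Therefore
\[
\dd\epsilon_i=-\dd\zeta_i\wedge\varpi_i-\dd\ell_i\wedge\gamma_i=\varpi_i\wedge\gamma_i-\dd\ell_i\wedge\gamma_i=\alpha_i\wedge\gamma_i.\qedhere
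\]
\end{proof}

\subsection{The correspondence and critical point incidence}

Let $F$ be a rational function on $X$. By Lemma~\ref{lem:structure}(1) there is a unique expansion
\begin{equation}\label{eq:dF}
\dd F=\sum_{j=1}^dG_j\,\dd x_j+\sum_{i=1}^k\beta_i\,\epsilon_i+\omega,
\qquad \beta_i=b_i\frac{\partial F}{\partial b_i},
\end{equation}
where $\omega$ is a combination of the forms $\nu_j,\alpha_{ij},\gamma_{ij}$. All coefficients are regular wherever $F$ is.

\begin{definition}
The \emph{theta ridgeline correspondence} $\mathfrak L(F)$ is the algebraic set $G_1=\dots=G_d=0$ in the domain of $F$. We call $\beta_1,\dots,\beta_k$ the \emph{profile weights}.
\end{definition}

\begin{proposition}\label{prop:incidence}
Let $f=F\circ\Phi$. A point $x$ at which $f$ is defined is critical if and only if $\Phi(x)\in\mathfrak L(F)$.
\end{proposition}

\begin{proof}
Pull \eqref{eq:dF} back by $\Phi$. By Lemma~\ref{lem:structure}(2), $\partial f/\partial x_j=G_j\circ\Phi$.
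\end{proof}

\subsection{Example: wrapped Gaussian components}

For a mixture on $\TT^d$, take $s=0$, $\ell_i(x)=x-\mu_i$ and $F=\sum_iw_ib_i$. Then $\beta_i=w_ib_i$. At $\Phi(x)$ these weights are proportional to the posterior probabilities of the components. The correspondence is
\[
\beta_1\zeta_1+\dots+\beta_k\zeta_k=0 .
\]
For an ordinary Gaussian the score $\zeta_i$ is an affine function of $x$, and this equation determines $x$ from $\beta$. Here the $\zeta_i$ are independent coordinates, and the equation places no condition on $x$.

\section{Background on differentials and periods}\label{sec:background}

\subsection{Semianalytic sets}

We use two facts from \cite{Loj,BM}. The first is curve selection. If $x_0$ lies in the closure of a semianalytic set $Z$, there is a real-analytic arc $\eta$, defined on an open interval containing $0$, with $\eta(0)=x_0$ and $\eta(t)\in Z$ for $t>0$. The second is that a relatively compact semianalytic set is a finite union of connected analytic submanifolds.

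\subsection{Ax's lemma on flat forms}

Let $I$ be an open interval, and let $\cM$ be the fraction field of the ring of complex-valued real-analytic functions on $I$. The derivation $u\mapsto u'$ of $\cM$ has field of constants $\CC$.

Let $\Omega^1=\Omega_{\cM/\CC}$ be the space of K\"ahler differentials, and let $\Omega^2=\bigwedge^2_{\cM}\Omega^1$. These differentials are algebraic: $\dd u_1,\dots,\dd u_m$ are linearly independent over $\cM$ exactly when $u_1,\dots,u_m$ are algebraically independent over $\CC$. Since the characteristic is zero, $\Omega_{K/\CC}\to\Omega^1$ is injective for every intermediate field $K$.

Let $\iota$ be contraction with the derivation, so that $\iota(\dd u)=u'$. The Lie derivative $\mathcal L=\dd\iota+\iota\dd$ satisfies $\mathcal L(u\omega)=u'\omega+u\mathcal L\omega$. Call $\omega\in\Omega^1$ \emph{flat} if $\mathcal L\omega=0$.

\begin{lemma}[Ax \cite{Ax71}]\label{lem:ax}
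Let $W$ be a $\CC$-vector space of flat forms. Then the natural maps $\cM\otimes_\CC W\to\Omega^1$ and $\bigwedge^2_\CC W\to\Omega^2$ are injective.
\end{lemma}

\begin{proof}
Let $(\omega_j)$ be a $\CC$-basis of $W$. Suppose that it is dependent over $\cM$, and choose a shortest relation $\sum u_j\omega_j=0$, with one coefficient equal to $1$. Applying $\mathcal L$ gives the shorter relation $\sum u_j'\omega_j=0$. So every $u_j$ is constant, a contradiction. Hence the $\omega_j$ are independent over $\cM$, and so are the products $\omega_j\wedge\omega_l$ with $j<l$.
\end{proof}

\subsection{Periods and the Riemann form}

Every $u\in\CC^r$ is uniquely $m+\tau n$ with $m,n\in\RR^r$, where $n=(\im\tau)^{-1}\im u$. For $\tilde u=\tilde m+\tau\tilde n$, the \emph{Riemann form} is
\begin{equation}\label{eq:E}
E(u,\tilde u):=u^\top\tilde n-\tilde u^\top n=m^\top\tilde n-\tilde m^\top n .
\end{equation}
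It is real-valued and $\RR$-bilinear. Taking real parts in the first expression gives $E(u,\tilde u)=\im\bigl(\bar u^\top(\im\tau)^{-1}\tilde u\bigr)$. Hence
\begin{equation}\label{eq:positive}
E(u,\ii\,u)=\bar u^\top(\im\tau)^{-1}u>0\qquad\text{for }u\ne0 .
\end{equation}

\begin{lemma}\label{lem:periods}
Let $V$ be a smooth irreducible complex variety and $\pi:V\to A=\CC^r/\Gamma$ a nonconstant morphism to an abelian variety. The real span of the periods $\int_\delta\pi^*\varpi\in\CC^r$, for $\delta\in H_1(V,\ZZ)$, contains a complex line.
\end{lemma}

\begin{proof}
Choose an irreducible algebraic curve in $V$ on which $\pi$ is nonconstant. Let $C$ be its normalization and $\bar C$ the smooth compactification of $C$. The map $C\to A$ extends to $\bar C$, and $H_1(C,\ZZ)\to H_1(\bar C,\ZZ)$ is onto. Up to translation, $\bar C\to A$ factors through a nonzero homomorphism from the Jacobian of $\bar C$. On universal covers this is a nonzero complex linear map, and its domain is spanned over $\RR$ by $H_1(\bar C,\ZZ)$. Its image is therefore a nonzero complex subspace spanned over $\RR$ by periods.
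\end{proof}

\section{The Ax--Riemann criterion}\label{sec:bridge}

We now show that positivity of the profile weights at a single critical point forces the arguments of all the theta functions to be constant on the nearby critical set.

\begin{theorem}[Theta ridgeline criterion]\label{thm:criterion}
Let $F$ be a rational function on the profile space $X$, and let $f=F\circ\Phi$. Let $x_0\in\CC^d$ be a critical point of $f$, with $\Phi$ defined at $x_0$ and $F$ regular at $\Phi(x_0)$. Assume that
\[
\re\beta_i(\Phi(x_0))>0\qquad\text{for }i=1,\dots,k .
\]
Then $\ell(x)=\ell(x_0)$ for every critical point $x\in\CC^d$ sufficiently close to $x_0$.
\end{theorem}

\begin{proof}
Put $c_i=\beta_i(\Phi(x_0))$, and suppose that the conclusion fails. Let $X_0$ be an affine Zariski-open neighborhood of $\Phi(x_0)$ on which $F$ is regular. Curve selection gives a real-analytic arc $\eta:I\to\CC^d$ with $\eta(0)=x_0$, such that $\ell\circ\eta$ is nonconstant and $\eta(t)$ is critical for $t>0$. Shrink $I$ so that $\Phi\circ\eta$ is defined and takes values in $X_0$. By analyticity, $\eta(t)$ is critical for all $t\in I$.

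Composition with $\Phi\circ\eta$ is a homomorphism $\CC[X_0]\to\cM$. Its kernel is prime and defines an irreducible variety $V\subseteq X_0$, the Zariski closure of the lifted arc. The homomorphism sends regular forms on $X_0$ to K\"ahler forms of $\cM$, compatibly with $\dd$ and $\wedge$. We keep the same names for their images. Define
\[
W_0=\operatorname{span}_\CC\{\nu_j,\alpha_{ij},\gamma_{ij}\},\qquad
W=W_0+\operatorname{span}_\CC\{\epsilon_1,\dots,\epsilon_k\}\subseteq\Omega^1 .
\]

\medskip\noindent\emph{Step 1: the forms in $W$ are flat.}
For a regular $1$-form $\xi$ on $X_0$, the pullback of $\xi$ to $I$ is $(\iota\xi)\,\dd t$. By Lemma~\ref{lem:structure}(2), $\iota$ vanishes on $W$. By Lemma~\ref{lem:structure}(3), the forms in $W_0$ are closed, and
\[
\iota\,\dd\epsilon_i=\sum_j\bigl((\iota\alpha_{ij})\gamma_{ij}-(\iota\gamma_{ij})\alpha_{ij}\bigr)=0 .
\]
Hence $\mathcal L$ vanishes on $W$.

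\medskip\noindent\emph{Step 2: a relation with constant coefficients.}
The function $f$ is constant along the arc, so $\dd F=0$ in $\Omega^1$. By Proposition~\ref{prop:incidence}, $G_j=0$ in $\cM$. Thus \eqref{eq:dF} shows that $\sum_i\beta_i\epsilon_i$ lies in the $\cM$-span of $W_0$. By Lemma~\ref{lem:ax},
\[
\sum_i\beta_i\otimes\bar\epsilon_i=0\qquad\text{in }\cM\otimes_\CC(W/W_0),
\]
where the bar denotes the class modulo $W_0$. In a basis of $W/W_0$, this is a system of linear equations with constant coefficients for the analytic functions $\beta_i(\Phi(\eta(t)))$. Evaluating it at $t=0$ gives $\sum_ic_i\epsilon_i\in W_0$.

The forms in $W_0$ are closed, so applying $\dd$ gives $\sum_ic_i\,\alpha_i\wedge\gamma_i=0$ in $\Omega^2$. By the second part of Lemma~\ref{lem:ax}, this relation already holds over $\CC$:
\begin{equation}\label{eq:tensor}
\sum_{i=1}^kc_i\sum_{j=1}^{r_i}\alpha_{ij}\wedge\gamma_{ij}=0\qquad\text{in }\textstyle\bigwedge^2_\CC W_0 .
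\end{equation}

\medskip\noindent\emph{Step 3: taking periods.}
Let $V^{\mathrm{sm}}$ be the smooth locus of $V$. Since $\Omega_{\CC(V)/\CC}\to\Omega^1$ is injective, a regular $1$-form on $X_0$ with image zero in $\Omega^1$ restricts to zero on $V^{\mathrm{sm}}$. Integration over a class $\delta\in H_1(V^{\mathrm{sm}},\ZZ)$ is therefore a well-defined linear functional on $W_0$.

Write $u_i=\int_\delta\varpi_i=m_i+\tau_in_i$ with $m_i,n_i\in\ZZ^{r_i}$. The forms $\dd\ell_i$ and $\dd\zeta_i$ are exact on $X$, so \eqref{eq:quasi} gives
\[
\int_\delta\alpha_i=u_i,\qquad\int_\delta\gamma_i=-\int_\delta\sigma_i=2\pi\ii\,n_i .
\]
Let $\tilde\delta$ be a second class, with periods $\tilde u_i$. Pair \eqref{eq:tensor} with the functionals $\int_\delta$ and $\int_{\tilde\delta}$. By \eqref{eq:E}, the result is
\begin{equation}\label{eq:riemann}
\sum_{i=1}^kc_i\,E_i(u_i,\tilde u_i)=0,
\end{equation}
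where $E_i$ is the Riemann form of $\tau_i$. By bilinearity, \eqref{eq:riemann} holds for all $u=(u_i)$ and $\tilde u=(\tilde u_i)$ in the real span of the periods.

\medskip\noindent\emph{Step 4: positivity.}
Since $\ell\circ\eta$ is nonconstant, so is the projection $V^{\mathrm{sm}}\to A_1\times\dots\times A_k$. By Lemma~\ref{lem:periods}, we may take $u\neq0$ and $\tilde u=\ii\,u$ in \eqref{eq:riemann}. By \eqref{eq:positive}, the numbers $E_i(u_i,\ii\,u_i)$ are nonnegative and not all zero. Since every $c_i$ has positive real part, so does the left side of \eqref{eq:riemann}. This is a contradiction.
\end{proof}

\section{Application to periodic Gaussian mixtures}\label{sec:periodic}

\subsection{Finiteness}

For subgroups of rank less than $d$ we also use the Euclidean theorem \cite[Theorem~1.1]{AR}, \cite[Theorem~1]{Okuno}: a finite sum of Gaussian densities on $\RR^n$ with positive coefficients has finitely many critical points.

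\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:poisson}, $f=\sum_iw_if_i$ with $f_i=e^{p_i}\,\theta_i\circ\ell_i$. So $f=F\circ\Phi$ for $F=\sum_iw_iz_ib_i$. Let $x_0$ be a real critical point. Its profile weights are $w_if_i(x_0)>0$. By Theorem~\ref{thm:criterion}, all real critical points near $x_0$ lie in the affine space
\[
S=\{x\in\RR^d:\ell(x)=\ell(x_0)\}.
\]
If $S$ is a point, then $x_0$ is isolated. Otherwise, each $f_i|_S$ is a positive multiple of $e^{p_i}$, and $p_i$ is a strictly concave quadratic on $S$. By the Euclidean theorem, $f|_S$ has finitely many critical points. These include all critical points of $f$ on $S$, so $x_0$ is again isolated.

Now let all $\Lambda_i$ equal $\Lambda$, and let $v$ be the component of $x$ in $(\RR\Lambda)^\perp$. The vector $\nabla\log\theta_i$ is periodic on $\RR^{r_i}$ and hence bounded there. So Lemma~\ref{lem:poisson} gives constants $c,C>0$ with
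\[
v^\top\nabla\log f_i(x)\le-c|v|^2+C|v|\qquad\text{for all }x\text{ and }i .
\]
Thus $v$ is bounded on $\Crit(f)$. The set $\Crit(f)/\Lambda$ is compact and discrete, so it is finite.
\end{proof}

\begin{remark}
If some $\Lambda_i$ has rank $d$, then $\ell$ is injective and the Euclidean theorem is not needed. In that case each real critical point is isolated even among the complex ones, so its Milnor number is finite.
\end{remark}

\subsection{An explicit bound for a common covariance}

We run Khovanskii's elimination \cite{Khov} with abelian functions as coefficients, and finish by intersection theory on the abelian variety. For Pfaffian descriptions of elliptic functions, see \cite{JS}. Theorem~\ref{thm:main} is what allows us to count degenerate critical points.

\begin{proof}[Proof of Theorem~\ref{thm:count}(1)]
The components are $f_i(x)=\theta(x-\mu_i)$ for a single theta function, with abelian variety $A=\CC^d/\Gamma\supset\TT^d$. Let $M$ be the number of critical points, which is finite by Theorem~\ref{thm:main}. Put $N=d+k-1$.

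\medskip\noindent\emph{A filtered ring.}
Let $L_m$ be the space of $\Gamma$-periodic meromorphic functions $h$, real on $\RR^d$, such that $(f_1\cdots f_k)^mh$ is entire. These functions are smooth on $\TT^d$. Introduce variables $u_0,\dots,u_N$. Let $R_m$ be the real span of the products $h(x)u^a$, where $h\in L_{m'}$ and $u^a$ is a monomial of degree at most $m-m'$. Then
\begin{equation}\label{eq:filtration}
R_mR_{m'}\subseteq R_{m+m'},\qquad\partial_{x_j}R_m\subseteq R_{m+1},\qquad\partial_{u_l}R_m\subseteq R_{m-1}.
\end{equation}
Define $\psi:\TT^d\to\RR^N$ by
\[
\psi=\bigl(\nabla\log f_k,\ f_1/f_k,\dots,f_{k-1}/f_k\bigr).
\]
By \eqref{eq:quasi}, $\partial_j\partial_l\log f_k\in L_2$ and $\partial_j\log(f_i/f_k)\in L_1$. Hence $\partial_j\psi_l=q_{jl}(x,\psi_l)$ for some $q_{jl}(x,u_l)\in R_2$. Moreover
\[
\frac{\partial_jf}{f_k}=\sum_{i=1}^kw_i\frac{f_i}{f_k}\Bigl(\partial_j\log f_k+\partial_j\log\frac{f_i}{f_k}\Bigr)
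\]
is an element of $R_2$ evaluated at $(u_1,\dots,u_N)=\psi(x)$. So $\Psi=|\nabla f|^2/f_k^2$ comes from $R_4$, and $\partial_j\Psi=P_j(x,\psi(x))$ with $P_j\in R_5$.

\medskip\noindent\emph{The initial system.}
The $M$ critical points of $f$ are strict local minima of $\Psi$. For a small regular value $v$ of $\nabla\Psi$, minimizing $\Psi-v^\top x$ near each of them gives $M$ nondegenerate solutions of $\nabla\Psi=v$. Choose $\rho>\max|\psi|$. The square system
\[
P_j=v_j\quad(1\le j\le d),\qquad u_0^2+\dots+u_N^2=\rho^2,\qquad u_l=\psi_l(x)\quad(1\le l\le N)
\]
has at least $2M$ nondegenerate solutions in $\TT^d\times\RR^{N+1}$. Call an equation \emph{algebraic} if it is given by an element of some $R_m$.

\medskip\noindent\emph{Elimination.}
For $l=N,N-1,\dots,1$ in turn, we replace $u_l=\psi_l$ by an algebraic equation, keeping at least $2M$ nondegenerate solutions.

Any subset of the equations $u_{l'}=\psi_{l'}$ defines a smooth manifold. By Sard's theorem, a small change in the constant terms of the algebraic equations therefore achieves two things. All solutions of the system become nondegenerate. Also, the equations other than $u_l=\psi_l$ have independent differentials along their common zero set $C$. At least $2M$ solutions survive the change. Because of the sphere equation, $C$ is a finite union of circles.

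Let $J$ be the Jacobian determinant of the system, with every entry $\partial_j\psi_{l'}$ replaced by $q_{jl'}(x,u_{l'})$. At a solution, $J$ equals the true Jacobian. The latter is the derivative of $u_l-\psi_l$ along the nowhere vanishing tangent field of $C$ given by cofactors. So $J$ has opposite signs at consecutive solutions on each circle. For a small regular value $\varepsilon$ of $J|_C$, the equation $J=\varepsilon$ then has at least $2M$ nondegenerate solutions on $C$. We use it in place of $u_l=\psi_l$.

By \eqref{eq:filtration}, the Jacobian row of an equation in $R_m$ has entries in $R_{m+1}$ in the $d$ columns for $x$, and in $R_{m-1}$ in the other columns. The modified rows of the equations $u_{l'}=\psi_{l'}$ have the same shape with $m=1$. Thus $J\in R_\delta$ with $\delta=2d+\sum(m-1)$, where the sum is over the algebraic equations. The successive values of $\delta$ are $\delta_1=6d+1$ and $\delta_{n+1}=2\delta_n-1$. Hence
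\[
\delta_1\cdots\delta_N\le2^{\binom N2}(6d+1)^N .
\]

\medskip\noindent\emph{Intersection numbers.}
We end with $d+N+1=2d+k$ algebraic equations. Let $D$ be the divisor of $f_1\cdots f_k$ on $A$. It is numerically equivalent to $k\Theta$, so $D^d=k^dd!$. An equation in $R_m$ defines an effective divisor of class $m(D+H)$ on $A\times\PP^{N+1}$, where $H$ is the hyperplane class.

Our solutions are transverse intersection points of these divisors. They persist when each divisor is moved slightly by the transitive group $A\times PGL_{N+2}(\CC)$, and general translates meet properly \cite{Kleiman}. Therefore
\[
2M\le2\cdot5^d\,\delta_1\cdots\delta_N\,(D+H)^{2d+k}
=2\cdot5^d\,\delta_1\cdots\delta_N\binom{2d+k}{d}k^d\,d! .
\]
Since $\binom{2d+k}{d}d!\le(2d+k)^d$, the bound follows.
\end{proof}

\subsection{Lower bounds}

Both constructions use the following observation. If a continuous function has $n$ strict local maxima, then every continuous function sufficiently close to it in the uniform norm has at least $n$ local maxima.

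\begin{proof}[Proof of Theorem~\ref{thm:count}(2)]
Let $\Lambda$ be the lattice $A_d^*$. Its Voronoi cell is a permutohedron with $(d+1)!$ vertices. All vertices have the same distance from the center, and each belongs to $d+1$ cells \cite[Chs.~4 and~21]{CS}. So $\operatorname{dist}(x,\Lambda)^2$ has $d!$ strict local maxima on $\RR^d/\Lambda$. It is the uniform limit of $-t\log\sum_{\lambda\in\Lambda} e^{-|x-\lambda|^2/t}$ as $t\to0$. For small $t$ the sum therefore has at least $d!$ local minima. A linear change of coordinates takes $\Lambda$ to $\ZZ^d$.
\end{proof}

Let $\kappa_s(x)=1+2\sum_{m\ge1}e^{-2\pi^2sm^2}\cos(2\pi mx)$ be the wrapped Gaussian of variance $s$ on $\TT^1$. Its only global maximum is at $0$, and $\kappa_s\to1$ uniformly as $s\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:count}(3)]
For an integer $n\ge1$, the map $(x,y)\mapsto(x+ny,y)$ is an automorphism of $\TT^2$. Hence
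\[
\tfrac12\kappa_1(x)\kappa_s(y)+\tfrac12\kappa_1(x+ny)\kappa_s(y)
\]
is a mixture of two wrapped Gaussians. As $s\to\infty$ it converges uniformly to $\frac12\kappa_1(x)+\frac12\kappa_1(x+ny)$, which has strict maxima at the $n$ points $(0,j/n)$. So the mixture has at least $n$ modes for large $s$. For $d>2$, multiply by $\kappa_1(x_3)\cdots\kappa_1(x_d)$. For $k>2$, add components of small weight.
\end{proof}

\section{Application to compact Lie groups}\label{sec:lie}

The function $F$ in Theorem~\ref{thm:criterion} may contain arbitrary terms that do not involve the $b_i$. We use this freedom to impose constraints with Lagrange multipliers.

\begin{proof}[Proof of Theorem~\ref{thm:lie}]
Some finite cover of $\GG$ is the product of a torus and a simply connected group, and $f$ lifts to a function of the same kind on it. So assume that $\GG$ is such a product.

\medskip\noindent\emph{The kernel on a maximal torus.}
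Let $T$ be a maximal torus, with Lie algebra $\mathfrak t$ and character lattice $P\subset\mathfrak t$. The half-sum of the positive roots lies in $P$. The Weyl character and dimension formulas turn the character expansion of $K_t$ into the classical identity (compare \cite{Fegan})
\[
\Delta(x)\,K_t(\exp x)=c_t\Bigl(\prod_{a>0}\partial_a\Bigr)\vartheta_t(x),
\qquad
\vartheta_t(x)=\sum_{\xi\in P}e^{-t|\xi|^2+\ii\langle\xi,x\rangle}.
\]
Here $a$ runs over the positive roots, $c_t\neq0$, and $\Delta(x)=\prod_{a>0}\sin(\langle a,x\rangle/2)$. The function $\vartheta_t$ is a theta function composed with a linear isomorphism, and it is positive on $\mathfrak t$.

The zeros of $\Delta$ form the \emph{walls}, the affine hyperplanes $\langle a,x\rangle=2\pi n$ with $n\in\ZZ$. Suppose that exactly $m$ walls pass through $y\in\mathfrak t$. Let $S$ be their intersection, with $S=\mathfrak t$ if $m=0$. Choose a vector $v$ parallel to no wall. Then $\partial_v^j\Delta$ vanishes on $S$ for $j<m$, while $\partial_v^m\Delta(y)\ne0$. So on $S$, near $y$,
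\begin{equation}\label{eq:wall}
K_t\circ\exp=\frac{c_t\,\partial_v^m\prod_{a>0}\partial_a\vartheta_t}{\partial_v^m\Delta}=R\,\vartheta_t .
\end{equation}
The numerator of $R$ is a polynomial in the derivatives of $\log\vartheta_t$ of order at least one. Its denominator is a linear combination of exponentials of linear forms. Thus $R$ comes from a rational function on a profile space that does not involve the coordinate $b$ and is regular at $\Phi(y)$.

\medskip\noindent\emph{Critical arcs.}
The set $\Crit(f)$ is a finite union of connected analytic manifolds. So it suffices to show that the class of each $g_i^{-1}g(s)$ is constant along every analytic arc $g(s)$ in $\Crit(f)$. Characters are analytic and separate conjugacy classes, so we may pass to subintervals freely.

Regard $\GG$ as a real algebraic group. There is a semialgebraic map $\GG\to T$ sending each element to one of its conjugates, and it is analytic on each piece of a finite semialgebraic stratification. On a subinterval we thus obtain analytic arcs $x_i(s)\in\mathfrak t$ such that $h_i(s)=\exp x_i(s)$ is conjugate to $g_i^{-1}g(s)$. We may assume that the walls through $x_i(s)$ do not depend on $s$. Let $S_i$ be their intersection.

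Let $Y\subseteq\GG\times T^k$ and $Y'\subseteq T^k$ be the Zariski closures of the arcs $(g(s),h(s))$ and $h(s)$. They are irreducible, and the projection $Y\to Y'$ is dominant. On a subinterval, both arcs therefore consist of nonsingular points, and the projection is a submersion along the first arc.

Characters are regular functions, so $h_i$ is conjugate to $g_i^{-1}g$ at every point $(g,h)$ of $Y$. Hence $f(g)=\sum_iw_iK_{t_i}(h_i)$ on $Y$. It follows that $h(s)$ is a critical point of $\sum_iw_iK_{t_i}(h_i)$ on $Y'$.

Near a point of the arc, $Y'$ lies in $\exp(S_1\times\dots\times S_k)$, because the wall equations are algebraic on $T$. There it is cut out by real trigonometric polynomials $C_1,\dots,C_q$ with independent differentials. So there are multipliers $\lambda(s)\in\RR^q$, continuous in $s$, such that $(x(s),\lambda(s))$ is a critical point of
\[
\sum_{i=1}^kw_iK_{t_i}(\exp x_i)+\sum_{j=1}^q\lambda_jC_j(x)
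\qquad\text{on }S_1\times\dots\times S_k\times\RR^q .
\]
By \eqref{eq:wall}, this function is locally $F\circ\Phi$ with $F=\sum_iw_iR_ib_i+\sum_j\lambda_jC_j$. Here $\ell_i$ is an injective affine function of $x_i$. The profile weights are $w_iK_{t_i}(\exp x_i)>0$. By Theorem~\ref{thm:criterion}, every $x_i(s)$ is constant on a subinterval, as required.

\medskip\noindent\emph{The rotation group.}
Represent $g,g_i\in SO(3)$ by unit quaternions $\hat g,\hat g_i\in\RR^4$. The class of $g_i^{-1}g$ determines $|\langle\hat g,\hat g_i\rangle|$. If the $g_i$ are not on one geodesic, then the $\hat g_i$ span a space of dimension at least three. Only finitely many unit vectors $\hat g$ then give the prescribed values.
\end{proof}

\section{Discussion and conclusion}

\subsection{Likelihood estimation on the torus}

Let $X_1,\dots,X_n\in\TT^d$ be observed with wrapped Gaussian noise of known covariances. By Lindsay's theory \cite{Lindsay}, all nonparametric maximum likelihood estimators of the mixing distribution are supported on the maximizers of one positive combination of wrapped Gaussians centered at the $X_j$. By Theorem~\ref{thm:main} this set is finite, as it is in Euclidean space \cite{Wang,AR}. The criterion also applies to the likelihood function itself.

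\begin{corollary}
Fix a sample $X_1,\dots,X_n\in\TT^d$ and covariances $\Sigma_1,\dots,\Sigma_k$. Consider the likelihood
\[
L(w,\mu)=\prod_{j=1}^n\sum_{i=1}^kw_i\,\theta(X_j-\mu_i;2\pi\ii\,\Sigma_i),
\]
with $w$ in the open probability simplex. Only finitely many $\mu\in(\TT^d)^k$ occur in critical points of $L$.
\end{corollary}

\begin{proof}
Use the variables $(w_1,\dots,w_{k-1},\mu)$, the $nk$ maps $\ell_{ij}=X_j-\mu_i$, and $F=\prod_j\sum_iw_ib_{ij}$. All profile weights are positive, so $\mu$ is locally constant on the critical set. That set is semianalytic and relatively compact in $\RR^{k-1}\times(\TT^d)^k$, so it has finitely many connected components.
\end{proof}

\subsection{Other functions covered by the criterion}

Let $n\in\ZZ^r$ follow a discrete Gaussian distribution \cite{AA}. Given $n$, let $x\in\RR^d$ be Gaussian with a fixed covariance and a mean that is affine in $n$. The density of $x$ is an infinite Gaussian mixture, whose centers may be dense in $\RR^d$. Completing the square in $n$ writes it as $e^{p}\,\theta\circ\ell$, with $\ell$ real affine, $\tau$ purely imaginary and $p$ a strictly concave quadratic. The proof of Theorem~\ref{thm:main}, with $v=x$ in its last paragraph, shows that finite mixtures of such densities have finitely many critical points.

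For an arbitrary period matrix, the function
\[
\|\theta\|^2(y)=e^{-2\pi(\im y)^\top(\im\tau)^{-1}\im y}\;\theta(y;\tau)\,\theta(\bar y;-\bar\tau)
\]
is real analytic on $A$. In the coordinates $(\re y,\im y)$ it corresponds to $F=z_1b_1b_2$. Both profile weights equal $\|\theta\|^2$, which is positive on $A^\circ$. So the critical points in $A^\circ$ are isolated. They form a semianalytic subset of the compact manifold $A$, and hence are finite in number. Thus the Green function $-\log\|\theta\|$ of every principally polarized abelian variety has finitely many critical points. For elliptic curves, Lin and Wang \cite{LW} proved that there are three or five.

\subsection{Two ways to obtain a circle of critical points}\label{ss:examples}

The weights must be positive. The function $h=\kappa_2(0)\kappa_1-\kappa_1(0)\kappa_2$ is even and vanishes at $0$. So $h(x)\kappa_1(y)$, a signed combination of two wrapped Gaussians, is critical along the circle $x=0$. There $\beta_1=-\beta_2$.

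The number of components must be finite, even if the covariances stay in a compact set. Choose $2>s_1>s_2>\dots>1$, and put $h_1=1$ on $\TT^1$. Given a continuous $h_n>0$, choose a finitely supported positive measure $\pi_n$ of mass $\frac12\int h_n$. If it is weakly close enough to $\frac12h_n\,\dd x$, then
\[
h_{n+1}:=\kappa_{s_n-s_{n+1}}*(h_n\,\dd x-\pi_n)
\]
is positive. We have $\kappa_{s_n}*h_n=\kappa_{s_n}*\pi_n+\kappa_{s_{n+1}}*h_{n+1}$ and $\int h_n=2^{1-n}$. Summing gives $\sum_n\kappa_{s_n}*\pi_n=1$. After multiplying by $\kappa_1(y)$, we see that $(x,y)\mapsto\kappa_1(y)$ is a countable mixture of wrapped Gaussians on $\TT^2$ with covariances $\operatorname{diag}(s_n,1)$. Every point of the circle $y=0$ is a mode.

\subsection{The maximum number of critical points as an open problem}

Let $c(d)$ be the largest number of critical points of the heat kernel of a flat $d$-torus, over all flat metrics and all times. It is classical that $c(1)=2$, and $c(2)=6$ by \cite{CLZ}. Theorem~\ref{thm:count} shows that $c(d)$ is finite for all $d$, with
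\[
d!\ \le\ c(d)\ \le\ 2^{\binom d2}\bigl(5(2d+1)(6d+1)\bigr)^d .
\]
The lower bound comes from the Voronoi cell. The factor $2^{\binom d2}$ comes from the doubling of degrees in the elimination.

\begin{problem}
Determine $c(3)$. Is $\log c(d)=O(d\log d)$?
\end{problem}

\end{document}
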